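\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pos}{\operatorname{pos}}

\title{Approximating Every Singular Value of a Zero-Padded Convolutional Layer in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With circular padding, the Fourier transform splits a convolutional layer into small blocks that give all its singular values. With zero padding, the same blocks are accurate on average, but they can miss individual singular values by a constant at every input size. We give approximations that are accurate for every singular value of every filter. First, one explicit fast transform splits all zero-padded layers of radius $k$ in dimension $d$ into blocks of at most $m^d$ pixels. Its relative error in spectral norm is at most $8dk/m$, for any number of channels. Second, this trade-off between error and block size is optimal for fixed $d$ and $k$. Third, we go past this barrier by counting eigenvalues on the boundary. For $n\times n$ inputs and a fixed filter shape, we compute all $\Theta(n^2)$ singular values, each within $O(1/n)$, in $O(n^2\log^4 n)$ exact arithmetic operations. No genericity or spectral gap assumption is needed.
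\end{abstract}

\section{Introduction}

The singular values of a convolutional layer describe how it amplifies signals and gradients. The largest is its Lipschitz constant, the smallest governs its invertibility, and the rest enter clipping, compression and generalization bounds. On $n\times n$ inputs there are $\Theta(n^2)$ of them, and a dense singular value decomposition (SVD) costs $\Theta(n^6)$ operations.

Sedghi, Gupta and Long \cite{sedghi} removed this cost for circular padding, where the Fourier transform reduces the problem to $n^2$ small SVDs. Most networks pad with zeros, however, and their layers are two-level block Toeplitz matrices. Yi \cite{yi} studied these through their spectral density matrix $F$. That paper bounds the \emph{average} error of the circular approximation by $O(1/n)$. It then aims for error $O(1/n)$ in \emph{each} singular value, at about the same cost, using quantiles of the singular values of $F$. Its Theorem 3 asserts this accuracy, but the assertion fails on an open set of filters (Lemma \ref{lem:fail}). Zero padding creates singular values at the border of the image, and the singular values of $F$ do not determine them.

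Later work on zero-padded layers treats the largest singular value \cite{delattre,grishina}, or compares the two paddings numerically \cite{lfa}. In Toeplitz theory, uniform approximation by samples of the symbol is known under hypotheses that exclude outliers \cite{bogoya,barbarino}. The rate $O(1/n)$ is known for scalar Hermitian banded matrices with one level \cite{zhu}. The limit sets and the splitting of small singular values are also well studied \cite{widom,roch}. To our knowledge, none of these results approximates the whole ordered list for an arbitrary multi-channel filter. We show that the goal of \cite{yi} can be reached for every filter.

\paragraph{Our Contributions}
Errors below are relative to $\norm F=\max_\omega\norm{F(\omega)}$.
\begin{itemize}
\item We construct an analogue of the Fourier block diagonalization for zero padding (Theorem \ref{thm:transform}). The transform does not depend on the filter. Its error is small in spectral norm, so it controls every singular value. It also gives a maximum-norm Szeg\H{o} theorem for all continuous matrix symbols, with outliers included (Corollary \ref{cor:szego}).
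\item We prove that its block size is optimal up to a constant factor (Theorem \ref{thm:lower}). In particular, a filter-independent block method with error $O(1/n)$ must leave a constant fraction of the layer in one block.
\item We attain error $O(1/n)$ for every singular value in $O(n^2\log^4n)$ operations by a different method (Theorem \ref{thm:main}). This is nearly linear in the number of singular values. Combined with the transform, it gives error $\varepsilon$ in about $\varepsilon^{-2}$ operations, however large the input is (Corollary \ref{cor:free}).
\end{itemize}

Several tools come from earlier work. The transform uses Berg's gradual exchange technique \cite{berg}, which Brown \cite{brown} applied to finite sections. It is also close to Wickerhauser's smooth periodization \cite{wick}. The algorithm starts from the capacitance matrix method \cite{buzbee}, and Arbenz \cite{arbenz} used a circulant embedding for eigenvalues of one-level banded Toeplitz matrices. Our compression step follows the idea of the fast multipole method \cite{fmm}. The main new step is an accounting argument: the frequencies that we do not compress are either rare, or create enough nearby eigenvalues to be ignored.

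The paper is theoretical. Notation and standard facts are in Section \ref{sec:prelim}, and proofs are in Section \ref{sec:proofs}.

\section{Convolutional Neural Networks}

\subsection{Linear Convolutional Layer}

A filter of radius $k\ge1$ in dimension $d$, with $s$ input and $r$ output channels, is a family of matrices $T_a\in\CC^{r\times s}$ indexed by $a\in\{-k,\dots,k\}^d$. Even and off-centre filters are included by allowing zero coefficients. We write $q=r+s$. The spectral density matrix, or symbol, is
\[
F(\omega)=\sum_a T_a\,e^{\ii a\cdot\omega}.
\]
Let $P^{(n)}_l$ be the $n\times n$ matrix with ones where $i-j=l$ and zeros elsewhere. The zero-padded layer on inputs of side $n$ is
\[
T_n(F)=\sum_a P^{(n)}_{a_1}\otimes\cdots\otimes P^{(n)}_{a_d}\otimes T_a .
\]
Singular values $\sigma_j$ are listed in decreasing order, zeros included.

\subsection{Circular Approximation}

Replacing $i-j=l$ by $i-j\equiv l\pmod n$ defines the circular layer $C_n(F)$. The Fourier transform turns it into the direct sum of the matrices $F(\omega)$ over a uniform grid. The next example shows what this loses.

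\begin{lemma}\label{lem:fail}
Let $d=2$, $r=s$ and $\norm{F-e^{\ii\omega_1}I}\le1/4$. Every singular value of every $F(\omega)$ is at least $3/4$, but $T_n(F)$ has at least $rn$ singular values that are at most $1/4$.
\end{lemma}

Moreover, the symbols $1$ and $e^{\ii\omega_1}$ have the same singular values at every frequency, while their layers have smallest singular values $1$ and $0$. Any method that reads only the singular values of $F(\omega)$ therefore errs by at least $1/2$ on one of them.

\section{Uniform Spectral Analysis}

\subsection{Spectral Representation}

Fix $1\le m\le n/2$ and put $p=n-m$. We define a unitary matrix $U$ of order $n$ in two steps. Let $\theta_j=\pi(2j+1)/(4m)$. The first step $G$ sends $v\in\CC^n$ to $(u,u')\in\CC^m\oplus\CC^p$, where
\begin{equation}\label{eq:fold}
\begin{pmatrix}u_j\\u'_j\end{pmatrix}
=\begin{pmatrix}\cos\theta_j&\sin\theta_j\\ \sin\theta_j&-\cos\theta_j\end{pmatrix}
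\begin{pmatrix}v_j\\v_{p+j}\end{pmatrix}\quad(0\le j<m),
\qquad u'_j=v_j\quad(m\le j<p).
\end{equation}
The second step keeps $u$ and replaces $u'$ by its Fourier coefficients $p^{-1/2}\sum_je^{\ii j\omega}u'_j$ on the half-shifted grid
\[
\Gamma=\{\pi(2l+1)/p:\ 0\le l<p\}.
\]
Thus $u$ collects the two ends of the signal, and $u'$ closes the rest into a ring. Let $\mathcal U_c=U^{\otimes d}\otimes I_c$. It can be applied in $O(cdn^d\log n)$ operations. Define
\begin{equation}\label{eq:model}
B_{n,m}(F)=\sum_a\tilde P_{a_1}\otimes\cdots\otimes\tilde P_{a_d}\otimes T_a,
\qquad \tilde P_l=P_l^{(m)}\oplus\operatorname{diag}(e^{\ii l\omega})_{\omega\in\Gamma}.
\end{equation}
After a permutation, this matrix is block diagonal. Each block is obtained by freezing some variables of $F$ at points of $\Gamma$ and applying $T_m$ in the others. For $d=2$ it equals
\begin{equation}\label{eq:blocks}
\underbrace{T_m(F)}_{\text{corners}}\ \oplus\
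\underbrace{\bigoplus_{x\in\Gamma}T_m(F(x,\cdot))\oplus\bigoplus_{y\in\Gamma}T_m(F(\cdot,y))}_{\text{edges}}\ \oplus\
\underbrace{\bigoplus_{x,y\in\Gamma}F(x,y)}_{\text{interior}} .
\end{equation}

\begin{theorem}\label{thm:transform}
For every filter of radius $k$ in dimension $d$, and all $1\le m\le n/2$,
\[
\norm{\mathcal U_r\,T_n(F)\,\mathcal U_s^*-B_{n,m}(F)}\le\frac{8dk}{m}\norm F .
\]
In particular, $|\sigma_j(T_n(F))-\sigma_j(B_{n,m}(F))|\le 8dk\norm F/m$ for every $j$.
\end{theorem}

The SVDs of the blocks in \eqref{eq:blocks} cost $O(q^3(n^2+nm^3+m^6))$ operations. For $m\le n^{1/3}$ this is the order of the cost of the circular approximation. Together they give an exact SVD, singular vectors included, of a matrix within $16k\norm F/m$ of the layer.

The description of the blocks makes sense for any continuous symbol, and $U$ does not depend on $k$. This gives the following limit theorem.

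\begin{corollary}\label{cor:szego}
For every continuous periodic $F:\mathbb R^d\to\CC^{r\times s}$,
\[
\lim_{m\to\infty}\ \sup_{n\ge2m}\ \max_j\,|\sigma_j(T_n(F))-\sigma_j(B_{n,m}(F))|=0 .
\]
If $F$ is Hermitian-valued, the same holds for the ordered eigenvalues.
\end{corollary}

\subsection{Optimality of the Block Size}

A \emph{block scheme of size $b$} is a family of matrices $B_a$ of order $n^d$, indexed by $a\in\{-1,0,1\}^d$, that are block diagonal for a common partition into blocks of order at most $b$. It estimates the singular values of $T_n(F)$ by those of
\[
B(F)=\sum_aB_a\otimes T_a .
\]
The circular approximation is a scheme with $b=1$, and \eqref{eq:model} is a scheme with $b=m^d$. Any method that applies fixed spatial transforms and keeps the diagonal blocks is also a scheme.

\begin{theorem}\label{thm:lower}
Suppose that a block scheme of size $b$ satisfies
\[
\max_j|\sigma_j(T_n(F))-\sigma_j(B(F))|\le\varepsilon\norm F
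\]
for all real filters of radius $1$ with at most $2$ input and $2d$ output channels. Then
\[
b\ge\tfrac17\big(200\,d^{3/2}(\varepsilon+1/n)\big)^{-d}.
\]
\end{theorem}

For fixed $d$ and $0<\varepsilon\le1$, the smallest possible block size therefore has order $\min\{1/\varepsilon,n\}^d$.

\subsection{Singular Value Approximation}

Theorem \ref{thm:lower} rules out small blocks at accuracy $1/n$. Our main result reaches this accuracy without them. We count exact arithmetic operations and allow uniform random real numbers. As in the operation count of the circular method, the eigenvalues of one $q\times q$ sample of the symbol are charged $O(q^3)$ operations.

\begin{theorem}\label{thm:main}
Let $d=2$ and $n\ge2$. For every filter of radius $k$, Algorithm \ref{alg} uses $(kq)^{O(1)}\,n^2\log^4n$ operations. With probability one, its output satisfies
\[
|\sigma_j(T_n(F))-\hat\sigma_j|\le\frac{1600\,k^2q}{n}\,\norm F
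\qquad\text{for all }1\le j\le\min\{r,s\}\,n^2 .
\]
\end{theorem}

Both bounds are uniform in the weights of the filter. To describe the algorithm, put
\begin{equation}\label{eq:param}
N=n+k,\qquad w=400k^2q/N,\qquad\Omega=\{2\pi l/N:\ 0\le l<N\}.
\end{equation}
If $w\ge1$ or $F=0$, the output $\hat\sigma_j=0$ suffices. Otherwise let $\Lambda=2\max_{\Omega^2}\norm{F(x,y)}$ and
\[
h(x,y)=\frac1\Lambda\begin{pmatrix}0&F(x,y)\\F(x,y)^*&0\end{pmatrix}.
\]
The largest $\min\{r,s\}n^2$ eigenvalues of $H=T_n(h)$ are the numbers $\sigma_j(T_n(F))/\Lambda$. Let $\mu_1(x,y)\ge\dots\ge\mu_q(x,y)$ be the eigenvalues of $h(x,y)$. The \emph{bands} of a frequency $x\in\Omega$ are the intervals
\[
I_j(x)=\Big[\min_{y\in\Omega}\mu_j(x,y),\ \max_{y\in\Omega}\mu_j(x,y)\Big],\qquad1\le j\le q.
\]
Let $\delta(x,t)$ be the distance from $t$ to the nearest of their $2q$ endpoints.

The algorithm estimates the number of eigenvalues of $H$ above each of $O(n)$ thresholds $t$. This number is read from a boundary matrix of order $O(n)$. In the Fourier basis the boundary matrix is block diagonal, apart from a dense matrix $K$ that couples the horizontal edges to the vertical ones. The block rows of $K$ are indexed by $x\in\Omega$, and there are three cases.
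\begin{enumerate}
\item[(a)] The threshold is near an endpoint of a band of $x$. This happens for few thresholds, so we keep the row.
\item[(b)] The threshold is well inside a band of $x$. We discard the row. The count may change, but the band supplies more eigenvalues near $t$ than we can miscount.
\item[(c)] The threshold is well outside all bands of $x$. Then $K$ is analytic near $x$, and we compress a whole group of rows to $O(\log n)$ rows.
\end{enumerate}
On average over $t$, only $O(\log^2n)$ rows remain.

\begin{algorithm}[ht]
\caption{Singular Values via Boundary Counting}\label{alg}
\begin{algorithmic}[1]
\State Compute $\mu_j(x,y)$ on $\Omega^2$ and all bands $I_j(x)$.
\State Draw $t_0\in[0,w]$ and $\tau\in[2/N,3/N]$ uniformly. Let $\mathcal T=(t_0+w\ZZ)\cap[-1,1]$.
\For{$t\in\mathcal T$}
\While{$\Omega$ has an element that is neither grouped nor discarded for this $t$}
\State Let $x_0$ be the smallest such element, and let $\delta_0=\delta(x_0,t)$.
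\State (a) If $\delta_0\le w$, form the group $\{x_0\}$.
\State (b) If $\delta_0>w$ and $t$ lies in a band of $x_0$, discard $x_0$.
\State (c) In the remaining case, form the group $\Omega\cap[x_0,\,x_0+\delta_0/(16k)]$.
\EndWhile
\State Compute the count $\hat\nu(t)$ of \eqref{eq:nuhat} by Lemma \ref{lem:cost}.
\EndFor
\State Output $\hat\sigma_j=\Lambda\max\big(\{0\}\cup\{t\in\mathcal T:\hat\nu(t)\ge j\}\big)$.
\end{algorithmic}
\end{algorithm}

Applying this algorithm to the corner block of \eqref{eq:blocks} removes the dependence on the input size.

\begin{corollary}\label{cor:free}
There is an absolute constant $c$ with the following property. Let $d=2$, $0<\varepsilon<1$ and $n\ge ck^2q/\varepsilon$. In $(kq)^{O(1)}\varepsilon^{-2}\log^4(2/\varepsilon)$ operations one can compute $O(1/\varepsilon)$ values with multiplicities. With probability one, their ordered list approximates every $\sigma_j(T_n(F))$ within $\varepsilon\norm F$.
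\end{corollary}

\begin{remark}
Theorem \ref{thm:main} is an asymptotic result in exact arithmetic. Its constant is large, and we do not claim that its fast summation and Lanczos steps are stable in floating point. The method of Theorem \ref{thm:transform} needs only unitary transforms and ordinary SVDs, and its constant does not involve the number of channels.
\end{remark}

\section{Conclusion}

A zero-padded layer is close in spectral norm, after a fixed change of basis, to a direct sum of interior, edge and corner blocks. The circular approximation uses only interior blocks, which is why it can miss individual singular values. We determined how large the other blocks must be. We also showed that on images every singular value can be located within $O(1/n)$ at the cost of the circular approximation, up to logarithmic factors and factors depending on the filter shape. We leave open whether the same cost is possible in bit operations, and whether nearly linear cost is possible for $d\ge3$.

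\section*{\Large Appendix}

Section \ref{sec:prelim} lists the standard facts that we use. Section \ref{sec:proofs} contains the proofs. Section \ref{sec:ext} treats strides, several layers and Hermitian symbols.

\section{Notations and Preliminaries}\label{sec:prelim}

For a matrix, $\norm\cdot$ is the spectral norm and $\norm\cdot_{\mathrm F}$ is the Frobenius norm. For a Hermitian matrix, $\pos(A)$ is the number of positive eigenvalues. Scalars stand for multiples of the identity, and identity factors on the channels are often omitted. Fourier coefficients are taken against $e^{\ii j\omega}$, so convolution acts on the plane wave $(e^{-\ii j\cdot\omega})_j$ as $F(\omega)$.

\paragraph{Norms and perturbations.}
We have $\norm{T_n(F)}\le\norm F$ and $\norm{C_n(F)}\le\norm F$. By Weyl's inequalities \cite{horn}, a perturbation $E$ moves each ordered singular value by at most $\norm E$. The same holds for eigenvalues of Hermitian matrices. The function $\pos$ is monotone in the semidefinite order, and $\pos(A+E)\le\pos(A)+\pos(E)$.

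\paragraph{Bernstein's inequality.}
A matrix trigonometric polynomial $f$ of degree at most $k$ in one variable satisfies $\norm{f'}\le k\norm f$. This follows from the scalar inequality applied to $u^*f v$. By the mean value inequality and Taylor's formula,
\begin{equation}\label{eq:bern}
\norm{f(x')-f(x)}\le k|x'-x|\,\norm f,\qquad
\norm{f(z)-f(x)}\le(e^{k|z-x|}-1)\norm f
\end{equation}
for real $x,x'$ and complex $z$.

\paragraph{Inertia.}
For a Hermitian block matrix with $A$ invertible, Haynsworth's formula \cite{horn} gives
\begin{equation}\label{eq:hayn}
\pos\begin{pmatrix}A&B\\B^*&D\end{pmatrix}=\pos(A)+\pos(D-B^*A^{-1}B).
\end{equation}

\paragraph{The Lanczos recurrence.}
Let $Z$ be Hermitian of order $\ell$ with distinct eigenvalues. Take a starting vector that is orthogonal to no eigenvector. In exact arithmetic, the Lanczos recurrence produces an unreduced real tridiagonal matrix unitarily similar to $Z$. It uses $\ell$ products with $Z$ and $O(\ell^2)$ further operations. A Sturm sequence then gives $\pos(Z)$ in $O(\ell)$ operations \cite{parlett}.

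\section{Proofs of Main Theorems}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:fail}}

The matrix $e^{\ii\omega_1}I$ is unitary, while $T_n(e^{\ii\omega_1}I)=P_1^{(n)}\otimes I_n\otimes I_r$ has a kernel of dimension $rn$. Apply Weyl's inequality to both. \qed

\subsection{Proof of Theorem \ref{thm:transform} and Corollary \ref{cor:szego}}

Normalize $\norm F=1$, and first let $d=1$. Both matrices in the theorem have norm at most $1$, so we may assume $m>4k$.

Let $S$ be the operator that extends $u'\in\CC^p$ to $\ZZ$ by the rule $u'_{j+p}=-u'_j$, convolves it with the filter, and restricts the result to $[0,p)$. The plane waves with frequencies in $\Gamma$ obey this rule. Hence the second step of $U$ turns $S$ into $\bigoplus_{\omega\in\Gamma}F(\omega)$. It remains to compare $GT_n(F)G^*$ with $T_m(F)\oplus S$.

Write $T_n(F)=T'+T''$. Here $T'$ keeps the entries $(i,j)$ with both indices in $[0,m)$ or both in $[p,n)$. Then $\norm{T'}\le1$ and $\norm{T''}\le2$. Also write $S=S'+S''$, where $S'=T_m(F)\oplus0$.

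First we treat $T'$. The product of the $i$-th and $j$-th reflections in \eqref{eq:fold} is the rotation by $\theta_i-\theta_j=\pi(i-j)/(2m)$. So $GT'G^*$ acts on the pairs $(u_j,u'_j)$ with $j<m$, and its $(i,j)$ block is this rotation tensored with $T_{i-j}$. One unitary $2\times2$ matrix diagonalizes all rotations. On these pairs, it turns $GT'G^*$ into
\[
T_m\big(F(\cdot+\tfrac\pi{2m})\big)\oplus T_m\big(F(\cdot-\tfrac\pi{2m})\big),
\]
and it leaves the two copies of $T_m(F)$ in $T_m(F)\oplus S'$ unchanged. By \eqref{eq:bern},
\begin{equation}\label{eq:part1}
\norm{GT'G^*-T_m(F)\oplus S'}\le\pi k/(2m).
\end{equation}

Second we treat $T''$. Its entries correspond to the pairs
\begin{equation}\label{eq:pairs}
|i-j|\le k,\qquad\max(i,j)\ge m,\qquad\min(i,j)<p.
\end{equation}
Both indices of such a pair lie in $\mathcal I=[m-k,p+k)$. For $j\in\mathcal I$, define $Ve_j=(0,e_j)$ if $j<p$, and $Ve_j=(0,-e_{j-p})$ if $j\ge p$. Since $m>2k$, the map $V$ is an isometry on vectors supported in $\mathcal I$.

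The operator $S$ has one term for each pair $(i,j)\in\ZZ^2$ with $|i-j|\le k$, modulo simultaneous translation by $p$. This term places $(-1)^{\lfloor i/p\rfloor+\lfloor j/p\rfloor}T_{i-j}$ at position $(i\bmod p,\,j\bmod p)$. Choose the representatives with $0\le\min(i,j)<p$. Those with $\max(i,j)<m$ make up $S'$, and the others are exactly the pairs \eqref{eq:pairs}. Hence $VT''V^*=0\oplus S''$.

We have $\theta_j\le\pi k/(2m)$ for $j<k$, and $\pi/2-\theta_j\le\pi k/(2m)$ for $j\ge m-k$. So the vectors $(G-V)e_j$, $j\in\mathcal I$, have norm at most $\pi k/(2m)$. Their supports are disjoint. Therefore
\begin{equation}\label{eq:part2}
\norm{GT''G^*-0\oplus S''}\le2\norm{T''}\,\frac{\pi k}{2m}\le\frac{2\pi k}m .
\end{equation}
The sum of \eqref{eq:part1} and \eqref{eq:part2} is $5\pi k/(2m)<8k/m$.

For general $d$, start from
\[
\mathcal U_rT_n(F)\mathcal U_s^*=\sum_a(UP^{(n)}_{a_1}U^*)\otimes\cdots\otimes(UP^{(n)}_{a_d}U^*)\otimes T_a
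\]
and replace the factors by $\tilde P_{a_l}$, one coordinate $l$ at a time. At step $l$, regard all other tensor factors as channels. Each value of the resulting one-variable symbol is unitarily equivalent to a direct sum of Toeplitz matrices of restrictions of $F$. Its norm is thus at most $1$. The one-dimensional bound does not depend on the number of channels, so each of the $d$ steps costs at most $8k/m$. This proves the theorem.

For the corollary, let $F_k$ be the Fej\'er mean of $F$ of degree $k$ in each variable. Then $\norm{F_k}\le\norm F$ and $\norm{F-F_k}\to0$. The maps $T_n$ and $B_{n,m}$ are linear contractions, so
\[
\norm{\mathcal U_rT_n(F)\mathcal U_s^*-B_{n,m}(F)}\le2\norm{F-F_k}+8dk\norm F/m .
\]
Take $k=\lceil\sqrt m\,\rceil$ and apply Weyl's inequality. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Put $\alpha=2\sqrt d\,(\varepsilon+1/n)$ and $\gamma=5\alpha$. If $10d\gamma>1$, the claimed lower bound is less than $1$. So assume $10d\gamma\le1$.

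The filter $F=1$ shows that the singular values of $B_0$ lie within $\varepsilon$ of $1$. Multiply all $B_a$ on the left by a block diagonal unitary that makes $B_0$ positive semidefinite. This changes no estimate, and now $\norm{B_0-I}\le\varepsilon$. Let $X_i$ be the matrix $B_a$ for the $i$-th unit vector $a$. The filter $e^{\ii\omega_i}$ gives $\norm{X_i}\le1+\varepsilon$.

First we find one block that contains many approximate eigenvectors. For $\lambda\in\CC^d$ with all $|\lambda_i|\le1-3\alpha$, consider the column symbol
\[
F_\lambda=(e^{\ii\omega_1}-\lambda_1,\dots,e^{\ii\omega_d}-\lambda_d)^{\mathsf T},\qquad\norm{F_\lambda}\le2\sqrt d .
\]
Let $P=P^{(n)}_1$. It differs from a unitary matrix by rank one, so all singular values of $P-\lambda_i$ except the smallest are at least $3\alpha$. The smallest is at most $2/n$. This is clear if $\lambda_i=0$. Otherwise diagonal unitaries reduce to the case $0<\lambda_i\le1$. Then $(\lambda_i-P)^{-1}$ is lower triangular, with all entries on and below the diagonal at least $1$, so its norm is at least $n/2$.

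The matrix $T_n(F_\lambda)^*T_n(F_\lambda)$ is the Kronecker sum of the matrices $(P-\lambda_i)^*(P-\lambda_i)$. Thus $T_n(F_\lambda)$ has one singular value at most $2\sqrt d/n$, and the others are at least $3\alpha$.

Replace each complex coefficient of $F_\lambda$ by its real $2\times2$ matrix. This gives an admissible real filter, which becomes $F_\lambda\oplus F_{\bar\lambda}$ after unitary changes of the channel bases. By hypothesis, $B(F_\lambda)\oplus B(F_{\bar\lambda})$ has exactly two singular values in $[0,\alpha]$ and none in $(\alpha,2\alpha)$. By continuity and connectedness, the number of singular values in $[0,\alpha]$ of each diagonal block of $B(F_\lambda)$ is independent of $\lambda$. Taking $\lambda=0$ shows that this number is positive for some block. Restrict all matrices to that block.

Given $\zeta\in\CC^d$ with all $|\zeta_i|=1$, take $\lambda=(1-3\alpha)\zeta$. We get a unit vector $v_\zeta$ in the block with $\norm{(X_i-\lambda_iB_0)v_\zeta}\le\alpha$ for every $i$. Hence
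\[
\norm{(X_i-\zeta_i)v_\zeta}\le\alpha+\varepsilon+3\alpha\le\gamma .
\]

Second we bound the order of the block. Let $L=\lfloor1/(10d\gamma)\rfloor$, so that $L\ge1/(20d\gamma)$. For $j\in\{0,\dots,L-1\}^d$ write $X^j=X_1^{j_1}\cdots X_d^{j_d}$. Any product of at most $dL$ of the $X_i$ has norm at most $(1+\varepsilon)^{dL}\le2$. Telescoping gives $\norm{\zeta^{-j}X^jv_\zeta-v_\zeta}\le2dL\gamma\le1/5$. Thus
\[
A_\zeta=L^{-d}\sum_j\zeta^{-j}X^j
\]
satisfies $\norm{A_\zeta}_{\mathrm F}\ge\norm{A_\zeta v_\zeta}\ge4/5$. Sum over the $\zeta$ whose coordinates are $L$-th roots of unity. Parseval's identity gives
\[
\tfrac{16}{25}L^d\le\sum_\zeta\norm{A_\zeta}_{\mathrm F}^2=L^{-d}\sum_j\norm{X^j}_{\mathrm F}^2\le4b .
\]
Since $20d\gamma=200d^{3/2}(\varepsilon+1/n)$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We use the parameters \eqref{eq:param}, with $w<1$ and $F\ne0$. In particular $N>400k$. By \eqref{eq:bern}, $\norm F\le\Lambda/2+(2\pi k/N)\norm F$. Hence $\norm F\le\Lambda\le2\norm F$ and $\norm h\le1$. Write
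\[
H=T_n(h),\qquad C=C_N(h),\qquad\nu(t)=\pos(H-t).
\]
With probability one, no $t\in\mathcal T$ is an eigenvalue of $C$. We assume this from now on.

\subsubsection*{Reduction to the boundary}

Let $W=\{0,\dots,k-1\}\subset\ZZ_N$. We call $(\ZZ_N\setminus W)^2$ the \emph{box}. Since $N=n+k$, the compression of $C$ to the box is $H$. Let $J_1$ and $J_2$ extend $\CC^q$-valued functions by zero from the strips $\ZZ_N\times W$ and $W\times\ZZ_N$ to $\ZZ_N^2$. Put
\[
J=[J_1\ \ J_2],\qquad M=J^*(C-t)^{-1}J .
\]
The matrix $M$ has order $2kqN$. The matrix $JJ^*$ is diagonal. It vanishes on the box and equals $1$ or $2$ elsewhere.

\begin{lemma}\label{lem:boundary}
For $t\in\mathcal T$ and $0<\beta\le1/4$,
\[
\nu(t)\le\pos(C-t)+\pos(\beta-M)-2kqN\le\nu(t-2\beta).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:hayn} to each diagonal block of $\left(\begin{smallmatrix}C-t&J\\J^*&\beta\end{smallmatrix}\right)$. This shows that the middle expression equals $\pos(C-t-JJ^*/\beta)$. Compression to the box gives the lower bound.

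For the upper bound, split a vector into its part $u$ on the box and its part $v$ off the box. The quadratic form of $C-t-JJ^*/\beta$ is at most
\[
u^*(H-t)u+2\norm u\norm v+(2-1/\beta)\norm v^2\le u^*(H-t+2\beta)u .
\]
Here we used $2\norm u\norm v\le2\beta\norm u^2+\norm v^2/(2\beta)$ and $\beta\le1/4$.
\end{proof}

Now take the Fourier transform along the long direction of each strip. Put
\[
R(x,y)=(h(x,y)-t)^{-1},\qquad E(x)=[\,I_q\ \ e^{\ii x}I_q\ \cdots\ e^{\ii(k-1)x}I_q\,].
\]
The Fourier transforms of $J_1u$ and $J_2u$ are $N^{-1/2}E(y)\hat u(x)$ and $N^{-1/2}E(x)\hat u(y)$. In these coordinates $M=\left(\begin{smallmatrix}D_1&K\\K^*&D_2\end{smallmatrix}\right)$, where $D_1$ and $D_2$ are block diagonal. The blocks have order $kq$ and are given by
\begin{gather}
D_1(x)=\frac1N\sum_{y\in\Omega}E(y)^*R(x,y)E(y),\qquad
D_2(y)=\frac1N\sum_{x\in\Omega}E(x)^*R(x,y)E(x),\label{eq:D}\\
K(x,y)=\frac1NE(y)^*R(x,y)E(x).\label{eq:K}
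\end{gather}

\subsubsection*{Compression of the coupling matrix}

For a threshold $t$, let $g(t)$ be the number of groups formed by Algorithm \ref{alg}. Let $\rho(t)$ be the number of discarded frequencies. Put $L=\lceil2\log_2N\rceil+1$.

On each group, choose an orthonormal basis of the $\CC^{kq}$-valued functions that are polynomials in $x$ of degree less than $L$. Extend these functions by zero to $\Omega$, and use them as the columns of a matrix $Q$. Then $Q^*Q=I$, and $Q$ has at most $kqLg(t)$ columns.

\begin{lemma}\label{lem:compress}
We have $K-QQ^*K=K_1+K_2$ with $\operatorname{rank}K_1\le kq\rho(t)$ and $\norm{K_2}\le1/N$.
\end{lemma}

\begin{proof}
Let $K_1$ consist of the discarded block rows of $K$. On a group of type (a), the projection $QQ^*$ is the identity.

Consider a group of type (c), for which $w<\delta_0\le2$. For $y\in\Omega$, the spectrum of $h(x_0,y)$ lies in the bands of $x_0$. So its distance from $t$ is at least $\delta_0$. On the complex disc $|z-x_0|\le\delta_0/(8k)$, inequality \eqref{eq:bern} gives
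\[
\norm{h(z,y)-h(x_0,y)}\le e^{\delta_0/8}-1\le\delta_0/2 .
\]
Thus $R(z,y)$ is analytic on this disc, with norm at most $2/\delta_0$. Also $\norm{E(y)}=\sqrt k$ and $\norm{E(z)}\le e^{1/4}\sqrt k$. Hence $\norm{K(z,y)}\le3k/(Nw)\le1$.

The group lies in the disc of half the radius. By Cauchy's estimates, the Taylor polynomial of $K(\cdot,y)$ at $x_0$ of degree $L-1$ has error at most $2^{1-L}$ on the group. The projection $QQ^*$ fixes these polynomials. So $K_2$ is an orthogonal projection applied to a matrix with at most $N^2$ blocks, each of norm at most $2^{1-L}$. Therefore $\norm{K_2}\le N2^{1-L}\le1/N$.
\end{proof}

A single threshold may have as many as $N$ groups. The total over all thresholds is not much larger.

\begin{lemma}\label{lem:groups}
$\sum_{t\in\mathcal T}g(t)=O(qN\log N)$, with an absolute implied constant.
\end{lemma}

\begin{proof}
Each frequency has $2q$ band endpoints, and each endpoint is within $w$ of at most three thresholds. So there are at most $6qN$ groups of type (a) in total.

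By \eqref{eq:bern} and Weyl's inequality, the endpoints are $k$-Lipschitz in $x$. Hence so is $\delta(x,t)$. On a group of type (c) we therefore have $w/2\le\delta(x,t)\le2\delta_0$. Unless it is the last group for its threshold, the group has at least $N\delta_0/(32\pi k)$ elements. The sum of $1/\delta(x,t)$ over it is then at least $N/(64\pi k)$. So the total number of groups of type (c) is at most
\[
|\mathcal T|+\frac{64\pi k}N\sum_{x\in\Omega}\ \sum_{\substack{t\in\mathcal T\\ \delta(x,t)\ge w/2}}\frac1{\delta(x,t)} .
\]
The thresholds have spacing $w$. For fixed $x$, each endpoint thus contributes a harmonic sum of size $O(w^{-1}\log N)$ to the inner sum. The whole expression is $O(kqw^{-1}\log N)=O(N\log N)$.
\end{proof}

\subsubsection*{Discarded frequencies create eigenvalues}

\begin{lemma}\label{lem:pay}
Each of the intervals $(t-w,\,t-10/N]$ and $(t,\,t+w]$ contains at least $kq\rho(t)$ eigenvalues of $H$.
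\end{lemma}

\begin{proof}
Let $\mathcal I$ be $[t-2w/3,\,t-w/3]$ or $[t+w/3,\,t+2w/3]$.

First we count eigenvalues of $C$ in $\mathcal I$. If $x$ is discarded, then some band $I_j(x)$ contains $[t-w,t+w]$. As $y$ runs through $\Omega$, the value $\mu_j(x,y)$ visits both ends of this band, in steps of size at most $2\pi k/N$. It therefore lies in $\mathcal I$ for at least $\lfloor wN/(6\pi k)\rfloor\ge21kq$ values of $y$. So $C$ has orthonormal eigenvectors $v_1,\dots,v_\kappa$ with eigenvalues $\xi_l\in\mathcal I$, where $\kappa\ge21kq\rho(t)$. Each $v_l$ is a plane wave times a vector in $\CC^q$.

Second we transfer them to the box. On $\ZZ_N$, let $\psi(j)=(1-e^{2\pi\ii j/N})/2$. Let $\psi_0$ equal $\psi$ off $W$ and vanish on $W$. Then $|\psi-\psi_0|\le\pi k/N$. Conjugating $C$ by $e^{2\pi\ii j/N}$, in either coordinate, shifts its symbol by $2\pi/N$. By \eqref{eq:bern}, the commutators satisfy
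\[
\norm{[C,\psi]}\le\pi k/N,\qquad\norm{[C,\psi_0]}\le3\pi k/N .
\]
The function $\varphi(i,j)=\psi_0(i)\psi_0(j)$ is supported on the box and has modulus at most $1$. It satisfies $\norm{[C,\varphi]}\le\eta$, where $\eta=6\pi k/N$. The mean of $|\varphi|^2$ is at least $(1/2-k/N)^2\ge0.24$.

Let $\Phi$ multiply by $\varphi$ and then restrict to the box. Then $\norm\Phi\le1$ and $\norm{H\Phi-\Phi C}\le\eta$. Since $v_l$ has the same norm at every site,
\[
\norm{\Phi v_l}^2\ge0.24,\qquad\norm{(H-\xi_l)\Phi v_l}\le\eta .
\]
Let $\Pi$ be the spectral projection of $H$ for the closed $5\eta$-neighbourhood of $\mathcal I$. The second inequality gives $\norm{(I-\Pi)\Phi v_l}^2\le0.04$. Hence $\norm{\Pi\Phi v_l}^2\ge1/5$, and
\[
\operatorname{rank}\Pi\ge\norm{\Pi\Phi}_{\mathrm F}^2\ge\sum_l\norm{\Pi\Phi v_l}^2\ge\kappa/5\ge kq\rho(t).
\]
Finally, $5\eta+10/N<w/3$. So the neighbourhood lies in the required interval.
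\end{proof}

\subsubsection*{The approximate count}

Let $\Delta$ be a diagonal matrix with one entry for each column of $Q$. Its entries are independent and uniform on $[0,1/N]$. Define
\begin{equation}\label{eq:nuhat}
X=\begin{pmatrix}\tau-D_1+Q\Delta Q^*&-QQ^*K\\-K^*QQ^*&\tau-D_2\end{pmatrix},
\qquad\hat\nu(t)=\pos(C-t)+\pos(X)-2kqN .
\end{equation}

\begin{lemma}\label{lem:sandwich}
For every $t\in\mathcal T$, we have $\nu(t+w)\le\hat\nu(t)\le\nu(t-w)$.
\end{lemma}

\begin{proof}
Let $X_1=\left(\begin{smallmatrix}0&K_1\\K_1^*&0\end{smallmatrix}\right)$. By Lemma \ref{lem:compress} and the ranges of $\tau$ and $\Delta$,
\[
1/N-M\ \preceq\ X-X_1\ \preceq\ 5/N-M .
\]
The matrix $X_1$ has at most $kq\rho(t)$ eigenvalues of each sign. Lemma \ref{lem:boundary}, with $\beta=1/N$ and $\beta=5/N$, now gives
\[
\nu(t)-kq\rho(t)\le\hat\nu(t)\le\nu(t-10/N)+kq\rho(t).
\]
By Lemma \ref{lem:pay}, the left side is at least $\nu(t+w)$ and the right side is at most $\nu(t-w)$.
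\end{proof}

\begin{lemma}\label{lem:cost}
With probability one, $\pos(X)$ can be computed in $(kq)^{O(1)}(1+Lg(t))\,N\log^2N$ operations.
\end{lemma}

\begin{proof}
We suppress factors polynomial in $k$ and $q$.

First, a product $Ku$ costs $O(N\log^2N)$ operations. For fixed $y$, formula \eqref{eq:K} and Cramer's rule express $K(x,y)u(y)$ as a rational function of $z=e^{\ii x}$. Its numerators have degree $O(kq)$, and its denominator is $z^{kq}\det(h(x,y)-t)$. This denominator does not vanish for $x\in\Omega$. Add the $N$ fractions in pairs along a binary tree, multiplying polynomials by the fast Fourier transform. Then evaluate the final numerators and denominator at the $N$-th roots of unity. The same procedure applies $K^*$, and it computes all the blocks in \eqref{eq:D}, at the same cost.

Second, we reduce $X$ to a small matrix. Put $A_i=\tau-D_i$ and $Y=Q^*A_1^{-1}Q$. The determinants of $A_1$, $A_2$ and $Y$ are rational functions of $\tau$ that are positive for large $\tau$. So all three matrices are invertible with probability one. The matrix $Y$ is block diagonal, with one block of order at most $kqL$ for each group. Building $Q$ and $Y$, and finding the inverses and inertias of $A_1,A_2,Y$, costs $O(NL^2)$ operations. By \eqref{eq:hayn},
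\[
\pos(X)=\pos(A_2)+\pos(A_1+Q\Sigma Q^*),\qquad\Sigma=\Delta-Q^*KA_2^{-1}K^*Q .
\]
For the analysis only, complete $Q$ to a unitary matrix $[Q\ Q']$ and put $A'=Q'^*A_1Q'$. Jacobi's identity gives $\det A'=\det A_1\det Y\ne0$. The Schur complement of $A'$ in $A_1$ is $Y^{-1}$. Its Schur complement in $A_1+Q\Sigma Q^*$ is $Z=Y^{-1}+\Sigma$. Two more uses of \eqref{eq:hayn} give
\[
\pos(X)=\pos(A_1)+\pos(A_2)-\pos(Y)+\pos(Z).
\]
If there are no groups, the last two terms are absent.

Third, we compute $\pos(Z)$. The order of $Z$ is $\ell\le kq\min\{Lg(t),N\}$, and one product with $Z$ costs $O(N\log^2N)$ operations. The discriminant of the characteristic polynomial of $Z$ is a polynomial in the entries of $\Delta$. It is nonzero when these entries are far apart. Hence $Z$ has distinct eigenvalues with probability one. A starting vector with independent uniform entries is almost surely orthogonal to no eigenvector. The Lanczos recurrence therefore gives $\pos(Z)$ in $O(\ell N\log^2N)$ operations.
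\end{proof}

\subsubsection*{Completion of the proof}

Let $\lambda_j=\sigma_j(T_n(F))/\Lambda\in[0,1]$, which is the $j$-th largest eigenvalue of $H$. If $\hat\nu(t)\ge j$, then Lemma \ref{lem:sandwich} gives $\lambda_j>t-w$. Hence $\hat\sigma_j/\Lambda\le\lambda_j+w$.

If $\lambda_j\ge2w$, there is a threshold $t$ in $[\lambda_j-2w,\lambda_j-w)$. It satisfies $\hat\nu(t)\ge\nu(t+w)\ge j$. Hence $\hat\sigma_j/\Lambda\ge\lambda_j-2w$, and this also holds when $\lambda_j<2w$. The error is therefore at most $2w\Lambda\le1600k^2q\norm F/n$.

For the cost, we again suppress factors polynomial in $k$ and $q$. Computing and sorting the $\mu_j(x,y)$ takes $O(N^2\log N)$ operations. It gives the bands and all the numbers $\pos(C-t)$. There are $O(N)$ thresholds, so forming the groups and writing the output take $O(N^2)$ operations. By Lemmas \ref{lem:groups} and \ref{lem:cost}, the remaining work is
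\[
O\Big(N\log^2N\sum_{t\in\mathcal T}(1+Lg(t))\Big)=O(N^2\log^4N).
\]
This proves Theorem \ref{thm:main}. \qed

\subsection{Proof of Corollary \ref{cor:free}}

Take $c=12800$ and $m=\lceil3200k^2q/\varepsilon\rceil$, so that $m\le n/2$. Run Algorithm \ref{alg} at input size $m$. Now $N=m+k$, and $w$ has order $\varepsilon$ with $w\le\varepsilon/8$.

By Theorem \ref{thm:transform}, the eigenvalues of $T_n(h)$ are within $16k/m\le w$ of those of the direct sum \eqref{eq:blocks} for $h$. Round each frequency in $\Gamma$ to a nearest point of $\Omega$, modulo $2\pi$. This changes each block by at most $2\pi k/N\le w$. The number of frequencies rounded to a given point is found by integer division.

We count the eigenvalues of each rounded block above each $t\in\mathcal T$. For the corner block we use $\hat\nu(t)$. For the interior blocks we sort the $\mu_j(x,y)$ together with their multiplicities. For the edge block $T_m(h(x,\cdot))$ we use
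\[
\pos\big(C_N(h(x,\cdot))-t\big)+\pos\big(\tau-D_1(x)\big)-kq .
\]
The proof of Lemma \ref{lem:boundary} applies in one dimension, with $J$ the extension by zero from $W$. It shows that this number lies between the exact counts at $t$ and at $t-2\tau$. Its first term is found by one sort for each $x$, and its second term was computed in Lemma \ref{lem:cost}. The other edge blocks use $D_2(y)$ in the same way.

Add these counts with their multiplicities. The sum lies between $\pos(T_n(h)-t-3w)$ and $\pos(T_n(h)-t+3w)$. The output rule of Algorithm \ref{alg} then has error at most $4w\Lambda\le\varepsilon\norm F$, and it produces $O(1/\varepsilon)$ distinct values. The total cost is $(kq)^{O(1)}m^2\log^4m$. \qed

\section{Extensions and Discussions}\label{sec:ext}

\subsection{Stride Larger Than 1}

Suppose that the stride $g$ divides $n$. Write each input position as $gj+b$ with $b\in\{0,\dots,g-1\}^d$, and regard $b$ as a channel index. The entry from input $(j,b)$ to output $i$ is then $T_{g(i-j)-b}$. So the strided layer is a zero-padded layer of stride $1$ on inputs of side $n/g$. It has $g^ds$ input channels and radius at most $\lceil k/g\rceil$. Theorem \ref{thm:transform} applies to it, and so does Theorem \ref{thm:main} when $d=2$.

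\subsection{Multiple Linear Convolutional Layers}

The transform is the same for all filters, so it applies to a whole linear network. Let the layers have symbols $F_1,\dots,F_\ell$ and radii $k_1,\dots,k_\ell$. Let the network have $s$ input and $r$ output channels. Telescoping gives
\[
\big\lVert\mathcal U_r\,T_n(F_\ell)\cdots T_n(F_1)\,\mathcal U_s^*-B_{n,m}(F_\ell)\cdots B_{n,m}(F_1)\big\rVert
\le\frac{8d\,(k_1+\dots+k_\ell)}m\prod_{i=1}^\ell\norm{F_i}.
\]
The second product is computed block by block. This controls every singular value of the network, with zero padding applied at each layer.

\subsection{Hermitian Symbols}

Lemmas \ref{lem:boundary}--\ref{lem:cost} use only that $h$ is a Hermitian symbol of order $q$ and radius $k$ with $\norm h\le1$. Replace $\{0\}$ by $\{-1\}$ in the output rule. Algorithm \ref{alg} then finds all eigenvalues of any Hermitian two-level banded block Toeplitz matrix, with the same error and cost.

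\end{document}
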